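# Profiling Pareto Fronts Evenly With Pareto-Monotone Energies: The Optimal Interaction Order up to a Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle methods for multi-objective optimization try to spread solutions evenly over an unknown Pareto front. We study methods that minimize a Pareto-monotone energy, one that never increases when a solution improves, and ask how many particles must interact at once. Fix the number $m$ of objectives and a tolerance. Consider fronts that are piecewise smooth at scale $\rho$, possibly disconnected, with area bounded below and bounded trade-off rates. We prove that evenness at scale $\rho$ on all such fronts requires interactions of order $\Omega(\rho^{-(m-1)/2})$, and that order $O(\rho^{-(m-1)/2}\log(1/\rho))$ suffices. In particular, no monotone pair potential can profile fronts to arbitrary accuracy. The upper bound is attained by an explicit smooth convex energy. For bounded smooth objectives with such a front, convex or not, its Langevin particle system reaches an even profile of the global front. The number of particles is polynomial in $1/\rho$ and independent of the number of decision variables. The time bound is exponential in the inverse temperature.

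## 1 Introduction

A multi-objective problem usually has a continuum of optimal trade-offs. A useful summary of this Pareto front gives each part of it a share of the solutions proportional to its area. Liu, Tong and Liu [1] proposed to compute such a summary with particles and without preference vectors. They combined multiple gradient descent [2] with pairwise repulsion (MOO-SVGD) or with noise (MOO-LD). For strongly convex objectives they proved concentration near the Pareto set. They left open in what sense the particles are even, and why the interacting method does better.

We address the design question behind both problems: *how much interaction does an even profile require?* We consider particles that descend an energy of their objective values. We require that improving a solution never raises the energy, so that the force on a particle is always a nonnegative combination of negative objective gradients. Scalarization and hypervolume ascent have this property, but neither is even. Pair repulsion spreads points, but it can reward a solution for becoming worse.

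The two requirements conflict for a simple reason. A tiny piece of the front may dominate a large region. A monotone energy must value that piece highly, although an even profile gives it few particles. The energy must therefore saturate after receiving very little mass, and low-order interactions cannot do so.

We quantify this conflict up to one logarithm.

1. A monotone energy with $r$-body interactions cannot always give a component of the front a share below $1/(4r^2)$, however small that component is. Five two-component fronts witness this (Theorem 3.2).
2. On piecewise smooth fronts with area bounded below and bounded trade-off rates, this is essentially the only obstruction. Such a front has about $\rho^{-(m-1)}$ cells of size $\rho$. A monotone energy whose order is the square root of this number, times a logarithm, gives every cell its share (Theorems 3.1 and 3.3).
3. That energy is convex in the particle distribution. Noisy gradient dynamics therefore minimize it globally for bounded smooth objectives, without convexity of the objectives (Theorem 3.4).

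The lower bound concerns monotone energies. It does not apply to MOO-SVGD itself, whose drift is in general not a gradient.

## 2 Background

We minimize $F=(f_1,\dots,f_m):\mathbb R^d\to[0,1]^m$, where $m\ge2$, and write $k=m-1$. The attainable set is $Y=\overline{F(\mathbb R^d)}$. Results that involve no dynamics allow $Y$ to be any nonempty compact subset of $[0,1]^m$.

Inequalities between vectors and the positive part $v_+$ are coordinatewise. The norm $|\cdot|$ is Euclidean, $\mathbf 1=(1,\dots,1)$, and $\mathcal P(Y)$ denotes the probability measures on $Y$. Positive constants $c,C$ depend only on $m$ unless stated otherwise.

**Definition 1** (Pareto Front)**.** *The Pareto front $P$ is the set of $y\in Y$ for which no other $y'\in Y$ satisfies $y'\le y$.*

**Area on the Front** Let $D=Y+\mathbb R^m_+$, $e=\mathbf 1/\sqrt m$ and $\Pi=e^\perp$. The boundary $S=\partial D$ contains $P$ and is the Lipschitz graph
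$$S=\{\xi+g(\xi)e:\xi\in\Pi\},\qquad g(\xi)=\sqrt m\,\min_{y\in Y}\max_i(y_i-\xi_i).$$
Write $\mathcal A$ for its $k$-dimensional area, and $w(z)$ for the point of $S$ on the line $z+\mathbb Re$. By Rademacher's theorem, $S$ has an inward unit normal $\nu$ almost everywhere. It satisfies $\nu\ge0$, so $\langle\nu,e\rangle\ge m^{-1/2}$.

Put $\nu_{\min}=\min_i\nu_i$ and $P_+=\{w\in S:\nu_{\min}(w)>0\}$. Then $P_+\subset P$. Indeed, if $y\in Y$ and $y\le w\in P_+$, the segment $[y,w]$ lies in $D$. Hence $\langle y-w,\nu\rangle\ge0$, which forces $y=w$.

When $\mathcal A(P_+)>0$, the *uniform law* $\sigma$ is normalized area on $P_+$. This is normalized area on the whole front whenever trade-off rates are finite and nonzero almost everywhere, as for the ZDT and MaF1 fronts in [1].

**Definition 2** (Local Discrepancy)**.** *A $\rho$-test function is a $\rho^{-1}$-Lipschitz function on $\mathbb R^m$ supported in a ball of radius $\rho$. Set*
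$$\operatorname{disc}_\rho(\mu)=\rho^{-k}\sup\Big\{\Big|\int\phi\,d(\mu-\sigma)\Big|:\phi\text{ is a $\rho$-test function}\Big\}.$$

A cell of size $\rho$ has a fair share of order $\rho^k$. Thus $\operatorname{disc}_\rho$ measures the error in the worst cell relative to that share. Truncating a Kantorovich potential shows that the Wasserstein distance satisfies $W_1(\mu,\sigma)\le C\operatorname{disc}_{2\sqrt m}(\mu)$.

**Definition 3** (Energies)**.** *An energy of order $r$ is a functional*
$$\mathcal E(\mu)=\int\Phi(y_1,\dots,y_r)\,\mu(dy_1)\cdots\mu(dy_r)$$
*on $\mathcal P([0,1]^m)$, with $\Phi$ continuous. It is* Pareto-monotone *if $\mathcal E(\mu)\le\mathcal E(\mu')$ whenever $y\sim\mu$ and $y'\sim\mu'$ can be coupled with $y\le y'$.*

Scalarizations have order one, and pair potentials have order two. Monotonicity gives nonnegative gradient weights. Nonnegative weights without such an energy do not even ensure global optimality.

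**Example 1.** *Let $F(x)=\varphi(|x|)$, where $\varphi$ smoothly traces the polygon*
$$(0,0)\to(1,1)\to(5,\tfrac12)\to(4,4)\to(1,1),$$
*stopping at each vertex, and then leaves along the diagonal at eventually constant speed. (Only in this example is $F$ unbounded.) The multiple gradient is $\nabla[U(|x|)]$. Here $U'=0$ when $\varphi_1'\varphi_2'\le0$, and otherwise $U'$ is the $\varphi_i'$ of smaller modulus. At the five vertices, $U$ equals $0,1,1,1,-2$. The stationary density of MOO-LD is proportional to $e^{-U(|x|)/\alpha}$. As $\alpha\to0$, its objective values concentrate at $(1,1)$, although $P=\{(0,0)\}$.*

## 3 Profiling Pareto Fronts with Many-Body Interactions

We use the following regularity condition. It allows several components and creases, and it places no restriction on the dominated part of $Y$.

**Assumption 1** ($(\theta,\rho)$-Regular Front)**.** *Let $\theta,\rho\in(0,1]$, and let $\Omega$ be the projection of $P$ onto $\Pi$. We have $\mathcal A(P)\ge\theta$, and there is a closed set $\Sigma\subset\Pi$ containing $\partial\Omega$ such that:*

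1. *For $0<s\le1$ and every ball of radius $\rho$ in $\Pi$, the points of the ball within distance $s\rho$ of $\Sigma$ have volume at most $s\rho^k/\theta$.*
2. *On $\Omega\setminus\Sigma$, the function $g$ is $C^2$, with $\|\nabla^2g\|\le1/(\theta\rho)$ and $\nu_{\min}\ge\theta$.*

For example, consider a front made of finitely many compact $C^2$ patches with piecewise smooth boundaries and strictly positive normals. It satisfies Assumption 1 with one $\theta$ for all $\rho\le1$.

Let $r^*(\theta,\rho,\eta)$ be the least order of a Pareto-monotone energy with the following property: for every $Y$ with a $(\theta,\rho)$-regular front, every minimizer over $\mathcal P(Y)$ has $\operatorname{disc}_\rho\le\eta$. The energy may depend on $m,\theta,\rho,\eta$, but not on $Y$.

**Theorem 3.1.** *There is $\theta_0(m)>0$ such that, for $0<\theta\le\theta_0$, $0<\eta\le1$ and $0<\rho\le1/16$,*
$$4^{-m}\rho^{-(m-1)/2}\ \le\ r^*(\theta,\rho,\eta)\ \le\ C(m,\theta,\eta)\,\rho^{-(m-1)/2}\log(1/\rho).$$
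*The upper bound is attained by a convex energy with a smooth kernel.*

Sections 3.1 and 3.2 give the two bounds, and Section 3.3 treats the dynamics. Proofs are in the Appendix.

### 3.1 The Limit of Low-Order Interactions

**Theorem 3.2.** *Let $U_0,V_0$ be nonempty compact sets, each contained in an axis-parallel cube of side $1/16$. There are five sets $Y=U\cup V\subset[0,1]^m$, with $U$ a translate of $U_0$ and $V$ a translate of $V_0$, such that:*

1. *In each of them, every point of $U$ is incomparable with every point of $V$, and $\operatorname{dist}(U,V)\ge1/16$.*
2. *Every Pareto-monotone energy of order $r$ has, on one of the five sets, a minimizer $\mu$ with $\mu(U)>1/(4r^2)$.*

Neither convexity nor any quantitative smoothness of the energy is assumed. Take $U_0$ to be a point and $V_0$ a disk orthogonal to $\mathbf 1$. Then some minimizer has $W_1(\mu,\sigma)>1/(64r^2)$. For a pair potential, some minimizer puts more than $1/16$ of its mass on a single point of zero area.

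### 3.2 A Convex Energy of Nearly Optimal Order

We fill objective space with probes, each of which rewards particles that nearly dominate it. With a logarithmic reward, every probe receives the same amount of mass at the optimum, whatever the local geometry. We arrange that only the probes in a shell of constant thickness below the front operate in this logarithmic regime. The volume of that shell is proportional to area. All other probes are either out of reach or satisfied by negligible mass.

**Parameters** Take $0<\epsilon\le\epsilon_0(m)$, with $\epsilon_0$ sufficiently small, and $0<h\le\epsilon^4$. Set
$$\ell=h/\epsilon,\qquad R=2\sqrt m\,\ell,\qquad \zeta=\epsilon h^{m+2},\qquad \Lambda=\epsilon^{-2m-3}\log(h^{-m-1}),$$
$$N_0=\epsilon^2\Lambda R^{-k},\qquad N_1=\epsilon^{-m-2}\Lambda h^{-k},\qquad M=3^mN_1^2/h,\qquad \Delta=h^{2m}/(2M).$$

**Kernels** Define two sets that are closed under decreasing coordinates:
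$$L=\{v:|v_+|\le h\},\qquad L'=\{v\le0\}\cup\{v\in L:\min_iv_i\le-\ell\}.$$
Fix a smooth probability density on $[-1,1]^m$ and rescale it to $[-\zeta,\zeta]^m$. Let $K$ and $K'$ be its convolutions with the indicators of $L$ and $L'$. Both are smooth and nonincreasing, and $0\le K'\le K\le1$.

**Probes** A probe is a pair $a=(z,\tau)\in[-1,2]^m\times[0,1]$. Probes carry the measure $d\mathfrak m=h^{-1}dz\,d\tau$, of total mass $3^m/h$. The anchor of $a$ is
$$c_a=\epsilon h\big(\lfloor z/(\epsilon h)\rfloor+\tau\mathbf 1\big),$$
which depends on $z$ only through its *cell* in the grid of mesh $\epsilon h$. Put
$$K_a=K(\cdot-c_a),\qquad K'_a=K'(\cdot-c_a),\qquad \kappa_a=K_a'+\Lambda^{-1}(K_a-K_a').$$

**Energy** Lemma A.1 gives a convex nonincreasing polynomial $\psi$ on $[0,1]$ with $-u\psi'(u)\approx e^{-N_0u}-e^{-N_1u}$. Define
$$\mathcal E_{\epsilon,h}(\mu)=\int\psi(u_a)\,d\mathfrak m(a),\qquad u_a=\int\kappa_a\,d\mu. \tag{1}$$
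This energy is convex and Pareto-monotone. Expanding $\psi$ shows that it has order $\deg\psi$ and a smooth kernel. We call $\mu\in\mathcal P(Y)$ a *near-minimizer* if its energy is within $\Delta$ of the minimum over $\mathcal P(Y)$.

**Theorem 3.3.** *The order of $\mathcal E_{\epsilon,h}$ is at most $C\epsilon^{-(3m+5)/2}h^{-k/2}\log(1/h)$. Moreover:*

1. *Suppose the front is $(\theta,\rho)$-regular, $\epsilon\le c\theta^2$ and $h=\epsilon^4\rho$. Then every near-minimizer satisfies $\operatorname{disc}_{\rho'}(\mu)\le C\epsilon/\theta^2$ for all $\rho'\ge\rho$.*
2. *For every compact $Y$ with $\mathcal A(P_+)>0$,*
$$\lim_{\epsilon\to0}\ \limsup_{h\to0}\ \sup\{W_1(\mu,\sigma):\mu\text{ is a near-minimizer}\}=0.$$

Claim 1 gives evenness at every scale down to $\rho$. Claim 2 needs no regularity. By Theorem 3.2, no family of monotone energies of bounded order has the property in Claim 2.

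### 3.3 Langevin Particle Dynamics

The negative first variation of (1) is
$$G_\mu(y)=-\int\psi'(u_a)\kappa_a(y)\,d\mathfrak m(a),$$
which is nonincreasing in $y$. Start $n$ particles independently from the standard Gaussian law $\gamma$ on $\mathbb R^d$. With $\mu_t=\frac1n\sum_i\delta_{F(X^i_t)}$ and independent Brownian motions $B^i$, run
$$dX^i_t=\sum_{l=1}^m\partial_lG_{\mu_t}(F(X_t^i))\,\nabla f_l(X^i_t)\,dt-\alpha X_t^i\,dt+\sqrt{2\alpha}\,dB^i_t. \tag{2}$$
Only objective values and gradients are used. The particles communicate through the averages $u_a$, so evaluating the force involves no sum over tuples of particles.

The landscape enters through
$$\Gamma(s)=\sup_{y\in Y}\log\frac1{\gamma\{x:F(x)\le y+s\mathbf 1\}},\qquad s>0,$$
which is finite because $F$ is continuous and $Y$ is compact.

**Theorem 3.4.** *Let $F:\mathbb R^d\to[0,1]^m$ be $C^2$ with bounded first and second derivatives. Let $0<\beta<1$ and $\alpha>0$. Suppose*
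$$n\ge\frac{4M}{\beta\Delta},\qquad \alpha\,\Gamma\Big(\frac{c\zeta\beta\Delta}{M}\Big)\le\frac{\beta\Delta}4,\qquad t\ge\frac{e^{M/\alpha}}{2\alpha}\log\frac{4M}{\beta\Delta}.$$
*Then $\mu_t$ is a near-minimizer with probability at least $1-\beta$.*

On a $(\theta,\rho)$-regular front, it follows that $C(m,\theta,\eta)\rho^{-6m}/\beta$ particles suffice for $\operatorname{disc}_\rho(\mu_t)\le\eta$ with probability $1-\beta$. This number depends neither on $d$ nor on the local Pareto sets of $F$. The temperature and the time depend on the landscape through $\Gamma$.

## 4 Related Works

**Particle Methods** After [1], Ren et al. [3] combined pair repulsion and a dominance potential with birth–death dynamics. Their dominance potential is defined through a measure on the true front. Their convergence results concern the minimizer of that functional and do not identify it with surface area. Borghi, Herty and Pareschi [4] adapt scalarization weights through pair potentials. They prove convergence toward the front for two objectives, and decay of the diversity energy in a reduced model with a flat front. Riesz pair energies give uniform points on a *known* rectifiable manifold [10], but are not Pareto-monotone.

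**Steering Scalarization Weights** The closest evenness guarantees we know are those of SURF [5], for two objectives, and SURFACE [6], for any number. The analysis of SURFACE treats one smooth patch, with unique nondegenerate scalarized solutions and a contracting inner solver. In that setting it converges much faster than our bound for (2). Our results cover disconnected global fronts and assume no solver. We know of no earlier lower bound on interaction order for this problem.

**Quality Indicators** Compatibility with dominance is a standard requirement for set indicators [7]; see [9] for a recent construction. Definition 3 is an analogue for distributions. The hypervolume respects dominance, but for two objectives its optimal point density depends on the slope of the front [8]. The one-sided distance $|(y-z)_+|$ comes from the indicator IGD$^+$ [11].

**Techniques** Using Markov's inequality to obtain a square-root degree bound follows Nisan and Szegedy [12]. The matching approximation of exponentials is classical, and our random-walk proof is adapted from [13]. The equal-budget property of logarithmic rewards goes back to Eisenberg and Gale [14]; see [15] for shared goods. The proof of Theorem 3.4 applies the theory of mean-field Langevin dynamics [16, 17], in particular the conditional entropy argument of Chen, Ren and Wang [18].

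## 5 Conclusion, Limits, and Open Questions

For Pareto-monotone energies on regular fronts, the interaction order needed for an even profile is the square root of the number of resolution cells, up to a logarithm. Requiring convexity costs at most that logarithm.

The construction is not tuned for practice. Its constants are large, our time bound is exponential, and we report no experiments. We have not characterized the equilibria of MOO-SVGD itself. Three questions remain. Is the logarithm necessary? Can lower order suffice on the connected fronts of convex problems, which our lower bound does not cover? Is there a variant of (2) that converges in polynomial time on those problems?

# A Proofs

## A.1 The lower bound

We use Markov's inequality [19] in this form: if a polynomial of degree at most $r$ maps $[0,1]$ into an interval of length $I$, then its derivative on $[0,1]$ has modulus at most $r^2I$.

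*Proof of Theorem 3.2.* Rescale $[0,1]^m$ to $[-8,8]^m$, and translate the two shapes so that $U_0\subset[-1,0]^m$ and $V_0\subset[0,1]^m$. A *placement* $(p,q)$ gives $U=p+U_0$ and $V=q+V_0$. Put $p^\pm=\pm4\cdot\mathbf 1$ and
$$y=(7,-3,0,\dots,0),\qquad y'=(3,-7,0,\dots,0),\qquad y''=(3,-3,0,\dots,0).$$
The five placements are
$$(y,p^+),\qquad(0,y),\qquad(p^-,y'),\qquad(y',0),\qquad(y'',0).$$
Each has $p_i-q_i\ge3$ for one index and $q_j-p_j\ge1$ for another, which gives Claim 1. In the first two placements, $U\cup V\ge p^-$. In the next two, $U\cup V\le p^+$. In the last, both inequalities hold.

Suppose that every minimizer in every placement has $\mu(U)\le1/(4r^2)$. Write $E_x=\mathcal E(\delta_x)$. Fix a placement and a minimizer $s_0\mu_U+(1-s_0)\mu_V$, where $\mu_U\in\mathcal P(U)$ and $\mu_V\in\mathcal P(V)$. Let $E_{\min}$ be its energy, and let $E_V=\mathcal E(\mu_V)$. Since $U\le p$ and $q\le V$, monotonicity gives
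$$E_{\min}\le E_p,\qquad E_q\le E_V.$$

Assume first that $U\cup V\ge p^-$. The polynomial $s\mapsto\mathcal E(s\delta_{p^-}+(1-s)\mu_V)$ has degree at most $r$ and maps $[0,1]$ into $[E_{p^-},E_V]$. It equals $E_V$ at $0$ and is at most $E_{\min}\le E_p$ at $s_0$. Markov's inequality gives $E_V-E_p\le\frac14(E_V-E_{p^-})$. Therefore
$$E_p-E_{p^-}\ge\tfrac34(E_q-E_{p^-}). \tag{3}$$

Assume next that $U\cup V\le p^+$. The polynomial $s\mapsto\mathcal E(s\mu_U+(1-s)\mu_V)$ maps $[0,1]$ into $[E_{\min},E_{p^+}]$. Markov's inequality gives $E_V-E_{\min}\le\frac14(E_{p^+}-E_{\min})$. Therefore
$$E_{p^+}-E_q\ge\tfrac34(E_{p^+}-E_p). \tag{4}$$

Let $I=E_{p^+}-E_{p^-}\ge0$. Applying (3) to the first two placements gives $E_0-E_{p^-}\ge\frac9{16}I$. Applying (4) to the next two gives $E_{p^+}-E_0\ge\frac9{16}I$. Adding, we get $I\ge\frac98I$, so $I=0$.

Thus $\mathcal E$ is constant on measures supported between $p^-$ and $p^+$. In the fifth placement, every measure on $U$ is then a minimizer. This is a contradiction. $\square$

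## A.2 The upper bound

We first construct $\psi$. Set
$$u_-=\frac1{\epsilon N_1}=\frac{\epsilon^{m+1}h^k}{\Lambda},\qquad u_+=\frac\epsilon{N_0}=\frac{R^k}{\epsilon\Lambda},\qquad u_*=\epsilon^{2m+1}R^k.$$

**Lemma A.1.** *There is a polynomial $\psi$ of degree at most $C\sqrt{N_1\log(1/h)}$ such that $\psi$, $-\psi'$ and $\psi''$ map $[0,1]$ into $[0,N_1^2]$. Moreover, $b(u)=-u\psi'(u)$ satisfies*
$$b\le1+\epsilon\ \text{ on }[0,1],\qquad b\ge1-2\epsilon\ \text{ on }[u_-,u_+],\qquad b\le2h^{m+1}\ \text{ on }[u_*,1].$$

*Proof.* For $0\le s\le N_1$, let $Z$ be the difference of two independent Poisson variables of mean $s/4$. Its characteristic function gives
$$e^{-su}=\mathbb E\,T_{|Z|}(1-2u),\qquad 0\le u\le1,$$
where $T_j$ is the Chebyshev polynomial. For $|x|\le1$ we have $\mathbb Ee^{xZ}=e^{s(\cosh x-1)/2}\le e^{N_1x^2/2}$. Hence $\mathbb P(|Z|>J)\le2e^{-J^2/(2N_1)}$ whenever $J\le N_1$.

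Take $J=\lceil(2N_1\log(2N_1^2h^{-m-1}))^{1/2}\rceil$. For small $\epsilon_0$ this is at most $N_1$, and it is at most $C\sqrt{N_1\log(1/h)}$. Discard the terms with $|Z|>J$, integrate against $s\,ds$ over $[N_0,N_1]$, and add $h^{m+1}/2$. This gives a polynomial $Q$ of degree at most $J$ with
$$0\le Q(u)-\int_{N_0}^{N_1}se^{-su}\,ds\le h^{m+1}\qquad\text{on }[0,1].$$

Define $\psi$ by $\psi''=Q$, $\psi(1)=0$ and $-\psi'(1)=\int_{N_0}^{N_1}e^{-s}ds$. Then $-\psi'(u)$ exceeds $\int_{N_0}^{N_1}e^{-su}ds$ by a number in $[0,h^{m+1}]$. This proves the range bounds, and also
$$0\le b(u)-(e^{-N_0u}-e^{-N_1u})\le h^{m+1}.$$
The bounds on $b$ follow from $N_0u_+=\epsilon$, $N_1u_-=1/\epsilon$ and $e^{-N_0u_*}=h^{m+1}$. $\square$

We next record four properties of the kernels. The first three also hold with $K_a',L'$ in place of $K_a,L$.

- **(K1)** $\max_YK_a=\max_DK_a$, by monotonicity.
- **(K2)** $K_a=1$ on $z-2\epsilon h\mathbf 1+L$, and $K_a=0$ outside $z+2\epsilon h\mathbf 1+L$. This uses $|c_a-z|_\infty\le\epsilon h$ and $\zeta\le\epsilon h$.
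- **(K3)** $K_a(y)$ is nondecreasing in $\tau$. If it is positive, increasing $\tau$ by $2\zeta/(\epsilon h)=2h^{m+1}$ makes it equal to $1$.
- **(K4)** If $K_a(y)\ne K_a'(y)$, then $|y-z|\le R$. This uses $L\setminus L'\subset[-\ell,h]^m$.

Call a probe *active* if $\max_YK_a=1$ and $\max_YK_a'=0$. Let $\mathfrak a$ be the image of $\mathfrak m$, restricted to the active probes, under $(z,\tau)\mapsto w(z)$. Write $|\mathfrak a|$ for its total mass.

Call $w=\xi+g(\xi)e$ *flat* if $g$ is differentiable at $\xi$ and differs from its tangent function by at most $\epsilon h$ on the ball of radius $2R$ about $\xi$.

**Lemma A.2.** *Every active probe satisfies $|z-w(z)|\le2\sqrt m\,h$ and $\operatorname{dist}(z,P)\le R$. We have $d\mathfrak a=j\,d\mathcal A$ with $0\le j\le C$. At a flat point, $|j-1|\le C\epsilon$ if $\nu_{\min}\ge\epsilon$, and $j\le C\epsilon$ if $\nu_{\min}=0$.*

*Proof.* For an active probe, (K2) gives $z+2h\mathbf 1\in D$ and $z-2\epsilon h\mathbf 1\notin D$. This proves the first bound. Every point of $Y$ lies above a Pareto point, so some $y\in P$ has $K_a(y)=1$ and $K_a'(y)=0$. Then (K4) proves the second bound.

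Parametrize the line through $w$ by $z=w-sh\,e/\langle\nu,e\rangle$. Then $s=\langle w-z,\nu\rangle/h$, and Fubini's theorem gives $h^{-1}dz=ds\,d\mathcal A$. So $j(w)$ is the measure of the set of active pairs $(s,\tau)$, which is at most $4\sqrt m$.

Let $w$ be flat. For $|y-w|\le2R$,
$$\langle y-w,\nu\rangle\ge\epsilon h\ \Longrightarrow\ y\in D\ \Longrightarrow\ \langle y-w,\nu\rangle\ge-\epsilon h. \tag{5}$$
Take $|z'-w|\le3\sqrt m\,h$ and put $s'=\langle w-z',\nu\rangle/h$. Let $e_i$ be the coordinate vectors. From (5) we obtain:

1. If $s'\le1-\epsilon$, then $D$ meets $z'+L$ at $z'+h\nu$.
2. If $D$ meets $z'+L$ at $z'+v$, then $z'+v_+\in D$, so $s'\le1+\epsilon$.
3. If $s'\le-\epsilon$, then $D$ meets $z'+L'$ at $z'$.
4. If $\nu_{\min}\ge\epsilon$ and $D$ meets $z'+L'$ at $z'+v$, then $s'\le\epsilon$. Indeed, either $v\le0$ and $z'\in D$, or some $v_i\le-\ell$. In the second case $z'+v_+-\ell e_i\in D$, and $\langle v_+-\ell e_i,\nu\rangle\le h-\ell\epsilon=0$.
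5. If $\nu_i=0$ and $s'\le1-\epsilon$, then $D$ meets $z'+L'$ at $z'+h\nu-\ell e_i$.

Apply these facts with $z'=z\pm2\epsilon h\mathbf 1$, for which $|s'-s|\le C\epsilon$, and use (K1) and (K2).

If $\nu_{\min}\ge\epsilon$, then $w\in Y$, so the points with $0\le s\le1$ lie in $[-1,2]^m$. The probe is active whenever $C\epsilon\le s\le1-C\epsilon$, and only if $-C\epsilon\le s\le1+C\epsilon$. If $\nu_{\min}=0$, it is active only if $|s-1|\le C\epsilon$. $\square$

The next lemma identifies the near-minimizers for an arbitrary compact $Y$.

**Lemma A.3.** *Suppose $|\mathfrak a|\ge\sqrt\epsilon$. Let $\mu$ be a near-minimizer and $\lambda=\max_YG_\mu$. Then $\big|\lambda-|\mathfrak a|\big|\le C\epsilon$. For every $\rho'\ge h/\epsilon^2$ and every $\rho'$-test function $\phi$,*
$$\Big|\lambda\int\phi\,d\mu-\int\phi\,d\mathfrak a\Big|\le C\epsilon\rho'^k.$$

*Proof.* Write $G=G_\mu$, $p_a=-\psi'(u_a)\ge0$ and $b_a=p_au_a$. Since $G$ is nonincreasing,
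$$\int p_a\kappa_a(y)\,d\mathfrak m=G(y)\le\lambda\qquad\text{for all }y\in D. \tag{6}$$

Move a fraction $s=h^m/M$ of $\mu$ to a maximizer of $G$ on $Y$. By Taylor's formula, the energy falls by at least $s\int(\lambda-G)d\mu-Ms^2/2$. It cannot fall by more than $\Delta$, so
$$\int(\lambda-G)\,d\mu\le h^m. \tag{7}$$

Call a cell *active* if it contains an active probe. Activity depends on $z$ only through its cell. By Lemma A.2, every active cell therefore lies in $[-1,2]^m$ and in the slab $|z-w(z)|\le2\sqrt m\,h$. Hence, for every ball $B$ of radius $\rho'\ge R$,
$$\mathfrak m(\text{active cells that meet }B)\le C\rho'^k. \tag{8}$$

**Step 1: inactive probes.** Let $O$ be a closed ball of radius $R$ and center $x$ that meets $D$. Let $\mathcal N(O)$ be the set of inactive probes for which $\kappa_a$ is not identically zero on $D\cap O$. We claim that
$$\int_{\mathcal N(O)}b_a\,d\mathfrak m\le C\epsilon(\lambda+1)R^k. \tag{9}$$

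Discard the probes for which one of $\max_YK_a$, $\max_YK_a'$ and $\max_{D\cap O}K_a'$ lies strictly between $0$ and $1$. By (K3), they have measure at most $6h^{m+1}\cdot3^m/h$, so they contribute at most $Ch^m$ to (9). Each remaining probe of $\mathcal N(O)$ has $\max_YK_a=1$. Being inactive, it also has $\max_YK'_a=1$. There are two cases.

*Case $\max_{D\cap O}K_a'=0$.* By (K4), $z$ lies within distance $R$ of $O$. This leaves at most $C(R/\epsilon h)^m\le C\epsilon^{-2m}$ cells. Within one cell, the nonempty compact sets $\{y\in Y:K'_a(y)=1\}$ are nested in $\tau$. They therefore have a common point.

*Case $\max_{D\cap O}K_a'=1$.* Let $c^0$ be the lower corner of the cell. Necessarily $c_i^0\ge x_i-2R$ for every $i$. If $c^0_i\ge x_i+2R$, then $(y-c_a)_i\le-R\le-\ell-\zeta$ on $O$. In that range $K'$ does not depend on its $i$-th argument. So the cells fall into at most $C\epsilon^{-2m}$ classes, in each of which the restriction of $K_a'$ to $O$ depends only on $\tau$. Within one class, the nonempty compact sets $\{y\in D\cap O:K'_a(y)=1\}$ are nested and have a common point.

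We have found at most $C\epsilon^{-2m}$ points of $D$ such that each remaining probe has $\kappa_a=1$ at one of them. By (6), the integral of $p_a$ over these probes is at most $C\epsilon^{-2m}\lambda$. Lemma A.1 gives $b_a\le u_*p_a+2h^{m+1}$. Since $h^m\le\epsilon R^k$, the claim (9) follows.

**Step 2: decomposition of $\mu$.** For an active probe, let $\mu_a=\kappa_a\mu/u_a$, or $\mu_a=\delta_z$ if $u_a=0$. By (K4), this probability measure is supported within distance $R$ of $z$. By the definition of $G$,
$$\lambda\mu=\int_{\rm active}b_a\mu_a\,d\mathfrak m+\omega,\qquad \omega=(\lambda-G)\mu+\int_{\rm inactive}p_a\kappa_a\mu\,d\mathfrak m\ \ge0. \tag{10}$$

Let $B$ be a ball of radius $\rho'\ge R$. If $\kappa_a(y)>0$ for some $y\in Y\cap B$, then $\kappa_a(w(y))>0$, because $w(y)\le y$. The set $w(B)$ is a Lipschitz graph over a $k$-dimensional ball, so it is covered by $C(\rho'/R)^k$ balls of radius $R$. By (7) and (9),
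$$\omega(B)\le C\epsilon(\lambda+1)\rho'^k.$$
Take $B\supset Y$ and compare total masses in (10). This gives $\lambda\le(1+\epsilon)|\mathfrak a|+C\epsilon(\lambda+1)$. Since $|\mathfrak a|\le C$ by (8), we conclude that
$$\lambda\le|\mathfrak a|+C\epsilon\le C,\qquad \omega(B)\le C\epsilon\rho'^k. \tag{11}$$

**Step 3: active probes with $u_a<u_-$.** By convexity of $\psi$, such probes have $p_a\ge-\psi'(u_-)\ge1/(2u_-)$. Within one cell, nestedness gives a point $y\in Y$ with $K_a(y)=1$ for all active probes. At that point $\kappa_a(y)\ge1/\Lambda$.

By (6), the active probes in the cell with $u_a<u_-$ have measure at most
$$2u_-\Lambda\lambda\le C\epsilon\cdot\epsilon^mh^k.$$
The whole cell has measure $\epsilon^mh^k$. By (8), these probes have measure at most $C\epsilon\rho'^k$ in any ball of radius $\rho'\ge R$.

**Step 4: active probes with $u_a>u_+$.** Such probes satisfy $\mu(B(z,R))\ge\Lambda u_a>R^k/\epsilon$, where $B(z,R)$ is the closed ball. Fubini's theorem and (8) give
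$$\int_{\rm active}\mu(B(z,R))\,d\mathfrak m\le CR^k,$$
so they have total measure at most $C\epsilon$.

Together with Step 3, Lemma A.1 and (10), this gives $\lambda\ge(1-2\epsilon)(|\mathfrak a|-C\epsilon)$. With (11), the first assertion of the lemma follows. In particular, $\lambda\ge\sqrt\epsilon/2$.

Now (8), (10) and (11) give $\mu(B(z,R))\le CR^k/\lambda<R^k/\epsilon$ for every $z$. So in fact no active probe has $u_a>u_+$.

**Step 5: test functions.** A $\rho'$-test function satisfies $|\phi|\le1$. For an active probe,
$$\Big|\int\phi\,d\mu_a-\phi(w(z))\Big|\le2R/\rho'\le C\epsilon.$$
Both terms vanish unless $z$ lies in the ball of radius $2\rho'$ concentric with the one supporting $\phi$. The active probes in that ball have measure at most $C\rho'^k$. By Steps 3 and 4, they satisfy $|b_a-1|\le2\epsilon$ outside a set of measure $C\epsilon\rho'^k$. Integrating $\phi$ against (10) and using (11) completes the proof. $\square$

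*Proof of Theorem 3.3.* The order bound follows from Lemma A.1 and the value of $N_1$.

Let $A_+=\mathcal A(P_+)$, and suppose that $|\mathfrak a|\ge\sqrt\epsilon$. Lemma A.3 gives
$$|\lambda-A_+|\le C\epsilon+\int_S|j-1_{P_+}|\,d\mathcal A. \tag{12}$$
For a $\rho'$-test function supported in a ball $B$, with $\rho'\ge h/\epsilon^2$, it also gives
$$\Big|\int\phi\,d(\mu-\sigma)\Big|\le\frac1\lambda\Big(C\epsilon\rho'^k+\int_{S\cap B}|j-1_{P_+}|\,d\mathcal A\Big)+C\rho'^k\Big|\frac1\lambda-\frac1{A_+}\Big|. \tag{13}$$

**Claim 1.** The set $\Sigma$ is null, so $A_+=\mathcal A(P)\ge\theta$. Suppose $\operatorname{dist}(\xi,\Sigma)>2R$. The ball of radius $2R$ about $\xi$ lies either outside $\Omega$ or inside $\Omega\setminus\Sigma$.

In the first case, $j=1_{P_+}=0$ above $\xi$, because active probes lie within distance $R$ of $P$. In the second case, the Taylor remainder of $g$ on that ball is at most
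$$2R^2/(\theta\rho)=8m\epsilon^2h/\theta\le\epsilon h.$$
The point is then flat, with $\nu_{\min}\ge\theta\ge\epsilon$, so $|j-1_{P_+}|\le C\epsilon$.

For the remaining $\xi$, use $j\le C$ and Assumption 1 with $s=2R/\rho=4\sqrt m\,\epsilon^3$. For every ball $B$ of radius $\rho'\ge\rho$, we obtain
$$\int_{S\cap B}|j-1_{P_+}|\,d\mathcal A\le C(\epsilon+\epsilon^3/\theta)\rho'^k\le C\epsilon\rho'^k.$$
Both $j$ and $1_{P_+}$ vanish outside a ball of radius $C$. Hence $|\mathfrak a|\ge\theta-C\epsilon\ge\sqrt\epsilon$. Now (12) gives $|\lambda-A_+|\le C\epsilon$, and (13) gives the claim.

**Claim 2.** Fix $\epsilon$. Every point of $S$ at which $g$ is differentiable is flat for all small $h$. By Lemma A.2 and the reverse Fatou lemma,
$$\limsup_{h\to0}\int_S|j-1_{P_+}|\,d\mathcal A\le C\epsilon+C\mathcal A\{0<\nu_{\min}<\epsilon\}.$$
The right side tends to zero with $\epsilon$. So $|\mathfrak a|\ge\sqrt\epsilon$ once $\epsilon$, and then $h$, are small. Apply (12) and (13) with $\rho'=2\sqrt m$. $\square$

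*Proof of Theorem 3.1.* For the upper bound, apply Claim 1 of Theorem 3.3 with $\epsilon=c\eta\theta^2$.

For the lower bound, apply Theorem 3.2 to $k$-dimensional disks $U_0$ and $V_0$ orthogonal to $\mathbf 1$, of radii $\rho/2$ and $1/32$. In each placement, $P=U\cup V$, the set $\Omega$ consists of two disjoint balls, and $g$ is constant on each of them. Taking $\Sigma=\partial\Omega$ shows that these fronts are $(\theta,\rho)$-regular for $\theta\le\theta_0(m)$. Also $\sigma(U)\le(16\rho)^k$.

Let $x$ be the center of $U$, and let $\phi(y)=(1-|y-x|/\rho)_+$. This $\rho$-test function is at least $1/2$ on $U$ and vanishes on $V$. If all minimizers have $\operatorname{disc}_\rho\le\eta\le1$, Theorem 3.2 gives
$$\frac1{8r^2}\le(16^k+1)\rho^k.$$
Since $8(16^k+1)\le16^m$, we obtain $r\ge4^{-m}\rho^{-k/2}$. $\square$

## A.3 The dynamics

We use two standard facts [20, Chapter 5]. Write $\mathrm I(p\|\pi)=\int|\nabla\log(dp/d\pi)|^2dp$.

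- Along $dX=\alpha\nabla\log\pi(X)\,dt+\sqrt{2\alpha}\,dB$, the law $p_t$ satisfies $\frac d{dt}\mathrm{KL}(p_t\|\pi)=-\alpha\,\mathrm I(p_t\|\pi)$.
- If $\pi\propto e^{-V}\gamma$ and $\sup V-\inf V\le b$, then $\mathrm I(\cdot\|\pi)\ge2e^{-b}\,\mathrm{KL}(\cdot\|\pi)$. This is the Gaussian log-Sobolev inequality combined with the Holley–Stroock perturbation bound.

*Proof of Theorem 3.4.* Write $\mathcal E=\mathcal E_{\epsilon,h}$. Formula (1) defines it for all probability measures on $\mathbb R^m$, and $0\le\mathcal E\le M$.

**A comparison law.** Let $\mu^*$ minimize $\mathcal E$ over $\mathcal P(Y)$. For $s>0$, set
$$\tilde\gamma=\int\gamma(\,\cdot\mid F\le y+s\mathbf 1)\,\mu^*(dy).$$
Its density with respect to $\gamma$ is at most $e^{\Gamma(s)}$, so $\mathrm{KL}(\tilde\gamma\|\gamma)\le\Gamma(s)$. Let $\tilde\mu$ be its image under $F$. Each $\kappa_a$ is nonincreasing and $C/\zeta$-Lipschitz, so
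$$\mathcal E(\tilde\mu)\le\mathcal E(\mu^*)+CMs/\zeta. \tag{14}$$

**Dissipation.** For $\mathbf x=(x_1,\dots,x_n)$, let $\mu_{\mathbf x}=\frac1n\sum_i\delta_{F(x_i)}$ and $H(\mathbf x)=n\mathcal E(\mu_{\mathbf x})$. The function $H$ and its first two derivatives are bounded. Equation (2) is the Langevin diffusion for $\pi\propto e^{-H/\alpha}\gamma^{\otimes n}$. Let $p_t$ be its law, and put
$$\mathcal F_t=\int H\,dp_t+\alpha\,\mathrm{KL}(p_t\|\gamma^{\otimes n})=\alpha\,\mathrm{KL}(p_t\|\pi)+\text{const}.$$

Let $p^i$ and $\pi^i$ be the conditional laws of $x_i$ given the other particles, under $p_t$ and $\pi$ respectively. Changing one particle changes each $u_a$ by at most $1/n$, and hence changes $H$ by at most $M$. The two facts above give
$$\frac{d\mathcal F_t}{dt}=-\alpha^2\sum_i\mathbb E\,\mathrm I(p^i\|\pi^i)\le-2\alpha e^{-M/\alpha}\sum_i\alpha\,\mathbb E\,\mathrm{KL}(p^i\|\pi^i). \tag{15}$$

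Let $\mathbf x^{i,x'}$ denote $\mathbf x$ with $x_i$ replaced by $x'$. Subtracting the nonnegative quantity $\mathrm{KL}(\tilde\gamma\|\pi^i)$ gives
$$\alpha\,\mathbb E\,\mathrm{KL}(p^i\|\pi^i)\ge\mathbb E\int\big[H(\mathbf x)-H(\mathbf x^{i,x'})\big]\tilde\gamma(dx')+\alpha\,\mathbb E\,\mathrm{KL}(p^i\|\gamma)-\alpha\Gamma(s).$$
The chain rule and convexity of relative entropy give
$$\sum_i\mathbb E\,\mathrm{KL}(p^i\|\gamma)\ge\mathrm{KL}(p_t\|\gamma^{\otimes n}).$$
Taylor's formula, followed by convexity of $\mathcal E$, gives
$$\sum_i\int\big[H(\mathbf x)-H(\mathbf x^{i,x'})\big]\tilde\gamma(dx')\ge n\int G_{\mu_{\mathbf x}}\,d(\tilde\mu-\mu_{\mathbf x})-M\ge H(\mathbf x)-n\mathcal E(\tilde\mu)-M.$$
The last sum in (15) is therefore at least $\mathcal F_t-\mathcal F_*$, where
$$\mathcal F_*=n\mathcal E(\tilde\mu)+n\alpha\Gamma(s)+M\ge0.$$

**Conclusion.** We have $\mathcal F_0\le nM$ and $n\,\mathbb E\,\mathcal E(\mu_t)\le\mathcal F_t$. Grönwall's inequality and (14) yield
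$$\mathbb E\,\mathcal E(\mu_t)-\mathcal E(\mu^*)\le\frac{CMs}\zeta+\alpha\Gamma(s)+\frac Mn+M\exp\big(-2\alpha e^{-M/\alpha}t\big).$$
Take $s=c\zeta\beta\Delta/M$, with $c$ small. Under the hypotheses, each of the four terms is at most $\beta\Delta/4$. The random variable $\mathcal E(\mu_t)-\mathcal E(\mu^*)$ is nonnegative, so it exceeds $\Delta$ with probability at most $\beta$. $\square$
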